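# Optimal Scenario Trees for Multistage Distributionally Robust Optimization with Definable Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discretization and stability of ambiguity sets given by conditional moment conditions. The support and the moment functions are assumed to be bounded, and the data to be semialgebraic or, more generally, definable in an o-minimal structure. We assume neither a Slater condition nor continuity of the moment functions. We construct scenario trees with $N$ scenarios on which the moment conditions hold exactly and whose error under the Kantorovich metric is $O(N^{-1/d})$, where $d\ge1$ is the dimension of the effective support. This order is optimal for every such ambiguity set. The constant is uniform over definable families, so it does not depend on the coefficients of polynomial data. The same trees give policies with error $O(N^{-1/d})$ for all bounded costs that are Lipschitz in the uncertainty and all deterministic decision sets, convex or not. Under the nested distance, the ambiguity set is generically locally Lipschitz in its parameters and has bounded variation along lines. The proofs combine a multistage Hoffman lemma, whose constant depends only on the numbers of stages and moment functions, with the Yomdin–Gromov parametrization.

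**Keywords:** Hoffman's lemma, conditional moment conditions, scenario trees, nested distance, o-minimal structures

**Classification:** 90C15, 90C31, 14P10

## 1 Introduction

A multistage decision problem is usually solved on a scenario tree. When the distribution is known only through moment conditions, one tree has to represent all distributions that satisfy them. The basic question is how many scenarios this takes.

Let $\xi=(\xi_1,\dots,\xi_T)$ be a process with paths in $\Xi\subset[0,1]^k$, and write $\xi^t=(\xi_1,\dots,\xi_t)$. We consider the distributionally robust optimization (DRO) problem

$$\inf_{\mathbf x(\cdot)}\ \sup_{P\in\mathcal C}\ \mathbb E_P[f(\mathbf x(\xi),\xi)] \tag{1}$$

over nonanticipative policies $\mathbf x$, with the ambiguity set

$$\mathcal C:=\big\{P\in\mathscr P(\Xi):\ \mathbb E_P[\Psi_t(\xi)\mid\xi^t]\in\mathcal K_t(\xi^t)\ \text{ a.s.},\ t=0,\dots,T\big\}. \tag{2}$$

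The sets $\mathcal K_t(\xi^t)$ are convex, and the condition for $t=0$ is unconditional. Each $\Psi_t$ may depend on the whole path, so the conditions can couple the stages. A finite set $G\subset\Xi$ is a scenario tree, whose nodes are the histories of its elements. The discretized problem replaces $\mathcal C$ by

$$\mathcal C(G):=\{P\in\mathcal C:\ P(G)=1\}.$$

For one-stage problems, Xu et al. [27] prove convergence of this scheme. Liu, Pichler and Xu [16] bound its error by a multiple of the mesh size of $G$, for Lipschitz moment functions under the Slater condition. Their tool is a version of Hoffman's lemma [15] whose constant is inversely proportional to the Slater margin. Earlier versions under the total variation metric are due to Sun and Xu [24] and Zhang et al. [29]. Liu, Yuan and Zhang [17] treat one-stage systems of equalities and inequalities through Hoffman constants of the system. Two difficulties are left open in [16]. One is systems with equality constraints, such as that of Wiesemann et al. [25]. The other is the multistage case, where neither a Hoffman lemma nor a rate is obtained.

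These difficulties reinforce each other. A martingale in $[0,1]$ has less and less room to move as it approaches the boundary, so even this simple model has no margin that is uniform over histories. A prescribed grid may also carry no feasible distribution at all. In martingale transport, Guo and Obłój [14] deal with infeasibility by relaxing the constraints. Quantitative tree approximations of a single process, as in Pflug and Pichler [19, 20], use regularity of its transition kernels, which the members of (2) need not have. We refer to Pichler and Shapiro [21] for the foundations of multistage DRO.

We show that no margin, relaxation or regularity of kernels is needed if the tree is adapted to the moment system. We require that the moment functions be bounded and the data be definable, for instance semialgebraic (Assumption 3). Under this assumption, the contributions are as follows.

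- We prove a multistage Hoffman lemma for measures on the effective support, that is, on the paths which some feasible distribution charges (Theorem 10). Residuals are measured in norms determined by the system. The constant depends only on the numbers of stages and moment functions.

- We construct trees with $N$ scenarios for which the Hausdorff distance between $\mathcal C(G)$ and $\mathcal C$ under the Kantorovich metric is $O(N^{-1/d})$, where $d\ge1$ is the dimension of the effective support (Theorem 12). This order is optimal for each individual system (Proposition 13). For semialgebraic data, the constant in the upper bound depends only on the dimensions, the horizon, and the number and degrees of the defining polynomials.

- The same trees approximate the value of (1), and yield policies, at this rate (Theorem 14). The cost must be bounded and Lipschitz in $\xi$, and the decision set must not depend on $\xi$. Convexity is not required. Definability cannot be replaced by smoothness: for one two-stage system with $C^\infty$ data, every tree has error at least of order $(\log N)^{-3}$ for some such cost (Example 15).

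- Under the nested distance, a parametric ambiguity set is Lipschitz with respect to a bounded definable function of the parameter (Theorem 16). This gives generic local Lipschitz stability and bounded variation along lines. For continuous semialgebraic moment functions on a compact support and fixed closed $\mathcal K_t$, it also gives a Hölder error bound under the Kantorovich metric in terms of the ordinary residual (Corollary 18).

The geometric input is the parametrization theorem of Yomdin [28] and Gromov [13], in the cylindrical form of Novikov and Zack [18]. It allows finitely many bounded definable functions to be discretized without anticipating the future. Our main task is to find finitely many such functions which control exact feasibility in (2), however degenerate the system is.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\#G$ for the cardinality of $G$, and $\rho_\#P$ for an image measure. The Borel probability measures on $\Xi$ form the set $\mathscr P(\Xi)$. For a signed measure $\mu$, $\|\mu\|_{TV}$ is the total mass of its variation $|\mu|$. A map $\rho$ between sets of paths is *nonanticipative* if, for every $t$, the history of $\rho(\xi)$ up to stage $t$ is a Borel function of $\xi^t$.

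## 2 Metrics and definable sets

For $P,Q\in\mathscr P([0,1]^k)$, the Kantorovich metric $\mathsf{dl}_K(P,Q)$ is the infimum of $\mathbb E|\xi-\eta|$ over couplings of $\xi\sim P$ and $\eta\sim Q$. The nested distance $\mathsf{dl}_1(P,Q)$ is the same infimum over bicausal couplings. These are the couplings under which, given $(\xi^t,\eta^t)$, the laws of $\xi$ and $\eta$ are $P(\cdot\mid\xi^t)$ and $Q(\cdot\mid\eta^t)$. It is a metric and dominates $\mathsf{dl}_K$; see [19]. The Hausdorff distance induced by a metric $\mathsf{dl}$ is denoted by $\mathbb H(\cdot,\cdot;\mathsf{dl})$.

Estimates of the following kind are known, see Eckstein and Pammer [12] and Acciaio et al. [1].

**Lemma 1.** *For $P,Q\in\mathscr P([0,1]^k)$ we have $\mathsf{dl}_1(P,Q)\le\sqrt k\,T\,\|P-Q\|_{TV}$.*

*Proof.* Let $P_t,Q_t$ be the transition kernels and $P^t,Q^t$ the laws of the first $t$ stages. Couple the kernels maximally while the two histories agree, and independently afterwards. This coupling is bicausal. The first disagreement occurs at stage $t$ with probability at most

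$$\tfrac12\int\|P_t-Q_t\|_{TV}\,dP^{t-1}=\tfrac12\|P^t-P^{t-1}\otimes Q_t\|_{TV}\le\tfrac12\|P^t-Q^t\|_{TV}+\tfrac12\|Q^{t-1}-P^{t-1}\|_{TV}.$$

This is at most $\|P-Q\|_{TV}$. Sum over $t$ and use that the cube has diameter $\sqrt k$. □

We fix an o-minimal structure on the real field. A reader may take *definable* to mean *semialgebraic* throughout. Larger structures also contain the exponential function and the analytic functions restricted to compact boxes. We use the following standard facts from van den Dries [10] and van den Dries and Miller [11].

- A set described by a first-order formula in definable data is definable. Definable sets and maps are Borel.
- A definable family of nonempty sets has a definable selection (*definable choice*).
- Definable bijections preserve dimension. A definable set of dimension $d$ has a coordinate projection to $\mathbb R^d$ with nonempty interior.
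- A definable map on $\mathbb R^p$ is $C^1$ outside a closed definable set of dimension less than $p$.
- The members of a definable family of functions on $\mathbb R$ are piecewise monotone, with a common bound on the number of pieces.

The Yomdin–Gromov theorem was extended to o-minimal structures by Pila and Wilkie [22] and given a triangular form by Binyamini and Novikov [3]. We need the following version, in which $\pi_j$ is the projection on the first $j$ coordinates.

**Theorem 2** (Novikov and Zack [18, Theorem 1.18]). *Let $S\subset\mathbb R^\ell$ be a definable set with a finite definable partition, and let $\Phi$ be a bounded definable map from $S$ to a Euclidean space. There are a finite definable refinement $\{S_\alpha\}$ of the partition, a constant $L_0$ and definable bijections $\varphi^\alpha:U_\alpha\to S_\alpha$, where each $U_\alpha$ is a product of $\ell$ factors $(0,1)$ or $\{0\}$, such that:*

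*(a) the $i$-th component of $\varphi^\alpha$ depends only on the first $i$ variables and is strictly increasing in the $i$-th;*

*(b) $\pi_jS_\alpha$ and $\pi_jS_{\alpha'}$ are disjoint or equal, and if they are equal, then $\pi_jU_\alpha=\pi_jU_{\alpha'}$ and the first $j$ components of $\varphi^\alpha$ and $\varphi^{\alpha'}$ coincide;*

*(c) $\Phi\circ\varphi^\alpha$ is Lipschitz with modulus $L_0$.*

This is the case $r=1$ of the cited theorem, which is formulated for cylindrical decompositions of $(0,1)^\ell$ and functions with values in $(0,1)$. To obtain the form above, apply an increasing semialgebraic homeomorphism $\mathbb R\to(0,1)$ in each coordinate, rescale $\Phi$ affinely, and start from a cylindrical decomposition compatible with the partition.

## 3 Discrete approximation of multistage ambiguity sets

We add two features to (2). A parameter $\theta\in\Theta\subset\mathbb R^p$ serves to express uniformity of constants. An auxiliary random vector $u$, which the decision maker does not observe, allows lifted moment systems. Let $\mathcal C_\theta$ be the set of laws of $\xi$, taken over all random pairs $(\xi,u)$ such that almost surely

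$$(\xi,u)\in S_\theta,\qquad \mathbb E[\Psi_t(\theta,\xi,u)\mid\xi^t]\in\mathcal K_t(\theta,\xi^t),\quad t=0,\dots,T. \tag{3}$$

Here $S_\theta\subset[0,1]^k\times\mathbb R^l$ and $\Psi_t$ takes values in $\mathbb R^{q_t}$. We put

$$M:=1+q_0+\dots+q_T.$$

**Assumption 3.** The sets $\Theta$, $S_\theta$ and $\mathcal K_t(\theta,\xi^t)$ and the maps $\Psi_t$ are definable, jointly in all their arguments. Each $\mathcal K_t(\theta,\xi^t)$ is convex. For each $\theta$, the maps $\Psi_t(\theta,\cdot)$ are bounded on $S_\theta$.

The bound on $\Psi_t$ need not be uniform in $\theta$, and none of the sets has to be closed.

**Example 4** (Conditional means and covariances). On a semialgebraic support, consider

$$\mathbb E[\xi_{t+1}\mid\xi^t]=\mu_t(\xi^t),\qquad \mathbb E[(\xi_{t+1}-\mu_t(\xi^t))(\xi_{t+1}-\mu_t(\xi^t))^\top\mid\xi^t]\preceq\Sigma_t(\xi^t).$$

Assumption 3 holds if $\mu_t$ and $\Sigma_t$ are bounded and semialgebraic. They may jump, and $\Sigma_t$ may be singular. One may add conditional versions of the constraints of Delage and Ye [9], or finitely many unconditional equalities for bounded piecewise polynomial functions of the path. The ambiguity set of Wiesemann et al. [25] is also covered when its support and confidence sets are bounded and semialgebraic. In that case $\Psi_0$ consists of an affine map of $(\xi,u)$ and the indicators of the confidence sets.

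**Example 5** (All systems of a given format). Fix the dimensions, the horizon, and formulas which describe the data by polynomials of bounded degree. Let $\theta$ list all coefficients of these polynomials. The requirements of Assumption 3 are first-order conditions on $\theta$, so they define a semialgebraic set $\Theta$. Only finitely many inequivalent formulas use a given number of polynomials. Hence a constant which is uniform over each such family depends only on the format of the system.

### 3.1 The effective support

We first reduce (3) to equalities. Let $R(\theta):=\max_t\sup|\Psi_t(\theta,\cdot)|$. Append to $u$ slack variables $s_t\in\mathcal K_t(\theta,\xi^t)$ with $|s_t|\le R(\theta)$, and impose $\mathbb E[\Psi_t-s_t\mid\xi^t]=0$. This does not change $\mathcal C_\theta$. In one direction, take $s_t=\mathbb E[\Psi_t\mid\xi^t]$. In the other, use that a finite-dimensional convex set contains the mean of every integrable random vector with values in it. Assumption 3 and the number $M$ are preserved, so we assume in the proofs that $\mathcal K_t=\{0\}$.

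Put $n:=T+1$. A *path* is a point $\omega=(\theta,\xi,u)$ with $(\xi,u)\in S_\theta$, and $S$ is the set of all paths. The *histories* of $\omega$, of depths $0,\dots,n$, are

$$\omega^0=\theta,\qquad\omega^t=(\theta,\xi^t)\quad(1\le t\le T),\qquad\omega^n=\omega.$$

We call $\omega^{t+1}$ a child of $\omega^t$. We write $h^-$ for the parent of a history $h$, and $S(h)$ for the set of paths through $h$.

A finite signed measure $\mu$ on $S(\theta)$ *satisfies constraint $s$* if

$$\int\mathbf 1_A(\omega^s)\Psi_s(\omega)\,\mu(d\omega)=0\quad\text{for all Borel sets }A.$$

A finite nonnegative measure is *admissible at* a history $h$ of depth $t$ if it is carried by $S(h)$ and satisfies constraints $t,\dots,T$. It is *feasible* if it is admissible at $\theta$. Thus $\mathcal C_\theta$ consists of the $\xi$-marginals of feasible probability measures. The restriction of a feasible measure to $S(h)$ is admissible at $h$.

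Let $Z:=(1,\Psi_0,\dots,\Psi_T)$, a map from $S$ to $\mathbb R^M$. We call $\int Z\,d\mu$ the *moment vector* of $\mu$. For $z\in\mathbb R^M$, we write $z_\bullet$ for the first coordinate and $[z]_t$ for the block belonging to $\Psi_t$. Define convex cones backwards by $F(\omega)=\Gamma(\omega):=\mathbb R_+Z(\omega)$ and, for $h$ of depth $t\le T$,

$$\Gamma(h):=\Big\{\text{finite sums of elements of }\bigcup_{h'\text{ child of }h}F(h')\Big\},\qquad F(h):=\{z\in\Gamma(h):[z]_t=0\}.$$

By backward induction, $F(h)$ consists of the moment vectors of finitely supported measures admissible at $h$. Likewise, $\Gamma(h)$ consists of the moment vectors of finitely supported nonnegative measures on $S(h)$ which satisfy constraints $t+1,\dots,T$. We say that such a measure *represents* its moment vector in $\Gamma(h)$. By Carathéodory's theorem, $M$ summands suffice in the definition of $\Gamma(h)$. Hence the cones form definable families, and representing measures need at most $M^n$ atoms.

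**Lemma 6.** *Let $Y$ be an integrable random vector with values in a convex cone $\Gamma\subset\mathbb R^M$ containing $0$. Then $\mathbb EY\in\Gamma$, and almost surely there is a $\delta>0$ with $\mathbb EY-\delta Y\in\Gamma$.*

*Proof.* We use induction on $\dim\Gamma$. Both claims are clear if $\mathbb EY$ lies in the relative interior of $\Gamma$. Otherwise it lies on the relative boundary. Then some linear functional is nonnegative on $\Gamma$, is not identically zero there, and vanishes at $\mathbb EY$. Almost surely $Y$ lies in its kernel, which meets $\Gamma$ in a cone of smaller dimension. □

Let $S^*$ be the set of paths which are atoms of finitely supported feasible measures. For martingale measures, the corresponding set is studied by Burzoni et al. [6]. Passing to it is a form of the facial reduction of Borwein and Wolkowicz [5].

**Proposition 7.** *Under Assumption 3, the set $S^*$ is definable and carries every feasible measure. If $P$ is a feasible probability measure, then almost surely*

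$$z_t:=\mathbb E_P[Z\mid\omega^t]\in F(\omega^t),\qquad t=0,\dots,n. \tag{4}$$

*Proof.* We claim that $\omega\in S^*$ if and only if there are vectors $y_0,\dots,y_n$ with

$$y_t\in F(\omega^t),\qquad y_n=Z(\omega),\qquad y_t-y_{t+1}\in\Gamma(\omega^t)\quad(t\le T). \tag{5}$$

If a finitely supported feasible $\nu$ has $\nu(\{\omega\})=1$, take $y_t=\int_{S(\omega^t)}Z\,d\nu$. Conversely, let $\mu_t$ represent $y_t-y_{t+1}$ in $\Gamma(\omega^t)$. The measure $\delta_\omega+\sum_{t\ge s}\mu_t$ has moment vector $y_s$, and by backward induction it is admissible at $\omega^s$. The case $s=0$ proves the claim. In particular, $S^*$ is definable.

Now (4) holds for $t=n$. If it holds for $t+1$, we apply Lemma 6 to the conditional law of $z_{t+1}$ given $\omega^t$. This gives $z_t\in\Gamma(\omega^t)$, and constraint $t$ gives $[z_t]_t=0$. So (4) holds for all $t$. The lemma also provides, almost surely, numbers $\delta_t>0$ with $z_t-\delta_tz_{t+1}\in\Gamma(\omega^t)$. The vectors $y_t=z_t/(\delta_t\cdots\delta_T)$ and $y_n=z_n$ satisfy (5), so $P(S^*)=1$. □

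It follows that $\Theta^*:=\{\theta:\mathcal C_\theta\ne\emptyset\}$ is definable, being the projection of $S^*$. For $\theta\in\Theta^*$, the *effective support* and its dimension are

$$\Xi_\theta^*:=\{\xi:(\theta,\xi,u)\in S^*\text{ for some }u\},\qquad d(\theta):=\dim\Xi^*_\theta\le k.$$

Every point of $\Xi_\theta^*$ is an atom of some member of $\mathcal C_\theta$. Hence $\Xi_\theta^*$ is the smallest set which carries all members of $\mathcal C_\theta$.

**From now on we replace $S$ by $S^*$ and form histories and cones with respect to this set.** The feasible measures are unchanged and (4) remains valid. We gain the following property:

$$\text{for every }\gamma\in\Gamma(h)\text{ there is }z\in F(h)\text{ with }z-\gamma\in\Gamma(h). \tag{6}$$

Indeed, let $\mu$ represent $\gamma$. Each atom of $\mu$ is an atom of a finitely supported feasible measure. A positive combination $\nu$ of these measures therefore dominates $\mu$, and we take $z=\int_{S(h)}Z\,d\nu$.

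### 3.2 A multistage Hoffman lemma

Put $V(h):=\operatorname{span}F(h)$ and $W(h):=\operatorname{span}\Gamma(h)$. Then $V(h)\subset W(h)$ and $V(h)\subset W(h^-)$. We choose a reference vector $e(h)\in F(h)$ and measure $y\in W(h)$ by

$$\|y\|_h:=\inf\{\lambda>0:\ \lambda e(h)\pm y\in\Gamma(h)\}. \tag{7}$$

Note that $\lambda e(h)\pm y\in\Gamma(h)$ for every $\lambda>\|y\|_h$. In this norm $e(h)$ has margin one inside $\Gamma(h)$ by construction. The point of the next lemma is that the norms at consecutive histories can be made compatible.

**Lemma 8.** *Under Assumption 3, there is a definable choice of $e(h)\in F(h)$, with $e(\theta)=(1,0,\dots,0)$, such that (7) is a norm on $W(h)$ and the following hold.*

*(a) If $h$ has depth at least one, then*

$$\|e(h)\|_{h^-}\le M,\qquad \|z\|_h\le2\|z\|_{h^-}\quad(z\in F(h)),\qquad\|y\|_{h^-}\le M\|y\|_h\quad(y\in V(h)).$$

*(b) If $h$ has depth $t$, then $0<e(h)_\bullet\le M^t$ and $|y|\le M^t\,\|y\|_h\sup_{S(\theta)}|Z|$ for $y\in W(h)$.*

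*(c) Every integrable random vector $Y$ in $\Gamma(h)$ satisfies $\mathbb E\|Y\|_h\le M\|\mathbb EY\|_h$.*

*Proof.* We proceed forwards in the depth. No $F(h)$ is trivial, because every path is an atom of a finitely supported feasible measure. The cone $F(\theta)$ is the ray through $e(\theta)$.

Suppose that the norm at $h^-$ has been constructed. The set $B=\{z\in F(h):\|z\|_{h^-}\le1\}$ is bounded and spans $V(h)$. Choose a basis $b_1,\dots,b_v\in B$ of $V(h)$ whose determinant, in absolute value, is at least half the supremum over all such bases. This is an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [2]. By Cramer's rule, each $z\in B$ equals $\sum c_ib_i$ with $|c_i|\le2$. Hence $e(h):=\sum b_i$ satisfies

$$\|e(h)\|_{h^-}\le M,\qquad 2\|z\|_{h^-}\,e(h)-z\in F(h)\quad\text{for all }z\in F(h). \tag{8}$$

These conditions are first-order, so a vector $e(h)\in F(h)$ satisfying them can be chosen definably.

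At every history, including the root, each element of $F(h)$ is thus dominated by a multiple of $e(h)$ in the order of $\Gamma(h)$. By (6), so is each element of $\Gamma(h)$. Therefore (7) is finite on $W(h)=\Gamma(h)-\Gamma(h)$. It is a seminorm, being the gauge of a symmetric convex set. Every $z\in\Gamma(h)$ has $z_\bullet\ge0$ and $|z|\le z_\bullet\sup_{S(\theta)}|Z|$. Applying this to $\lambda e(h)\pm y$ gives

$$|y_\bullet|\le e(h)_\bullet\|y\|_h,\qquad |y|\le e(h)_\bullet\|y\|_h\sup_{S(\theta)}|Z|.$$

So (7) is a norm, and the construction can continue. The first inequality, used at $h^-$, gives $e(h)_\bullet\le Me(h^-)_\bullet$. This proves (b).

The first two claims in (a) follow from (8). For the third, let $y\in V(h)$ and $\lambda>\|y\|_h$. Then $\lambda e(h)\pm y\in\Gamma(h)\cap V(h)=F(h)\subset\Gamma(h^-)$. For $M'>M$ we add $\lambda(M'e(h^-)-e(h))\in\Gamma(h^-)$ and obtain $\|y\|_{h^-}\le\lambda M'$.

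For (c), let $\zeta$ be a random variable with $|\zeta|\le1$. Lemma 6 gives $\mathbb EY\pm\mathbb E[\zeta Y]\in\Gamma(h)$, and hence $\|\mathbb E[\zeta Y]\|_h\le\|\mathbb EY\|_h$. By Auerbach's lemma [26], there are at most $M$ linear functionals $a_i$ of dual norm one with $\|y\|_h\le\sum_i|a_i(y)|$. Taking $\zeta=\operatorname{sign}a_i(Y)$ yields $\mathbb E|a_i(Y)|\le\|\mathbb EY\|_h$. Now sum over $i$. □

For the vectors in (4), parts (a) and (c) give $\mathbb E_P[\|z_{t+1}\|_{\omega^{t+1}}\mid\omega^t]\le2M\|z_t\|_{\omega^t}$. Since $z_0=e(\theta)$, every feasible probability measure satisfies

$$\mathbb E_P\|z_t\|_{\omega^t}\le(2M)^t,\qquad t=0,\dots,n. \tag{9}$$

The norms may be very large on individual paths. Estimate (9) shows that no feasible distribution gives such paths much weight.

Next we introduce coordinates. By John's theorem [26], $\|\cdot\|_h$ is within a factor $\sqrt M$ of a Euclidean norm. Take an orthonormal basis of $W(h)$ for that norm whose first vectors span $V(h)$. Its coordinate map, padded with zeros, is a linear injection $J_h:W(h)\to\mathbb R^M$ with

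$$|J_hy|\le\|y\|_h\le\sqrt M\,|J_hy|,\qquad J_hV(h)=\mathbb R^{\dim V(h)}\times\{0\},\qquad J_hW(h)=\mathbb R^{\dim W(h)}\times\{0\}. \tag{10}$$

We choose bases with these properties definably. At a full path $\omega$ we take the basis $e(\omega)$.

**Lemma 9.** *For each history $h$ of depth $t\le T$ there are a feasible measure $\beta_h$ and a linear map $\sigma_h$ from $W(h)$ to signed measures on $S(h)$ such that:*

*(a) $\beta_h$ has at most $(2M+T)M^n$ atoms and mass at most $\frac12(2M)^{t+2}$;*

*(b) $\sigma_h(y)$ has moment vector $y$, satisfies constraints $t+1,\dots,T$, and $|\sigma_h(y)|\le\|y\|_h\,\beta_h$.*

*The atoms and weights can be chosen to depend definably on $h$.*

*Proof.* Let $y_i$ be the basis vectors of $W(h)$. As $\|y_i\|_h<2M$, there are measures $\mu_i^\pm$ which represent $2Me(h)\pm y_i$ in $\Gamma(h)$. Set

$$\sigma_h(y):=\tfrac12\sum_i(J_hy)_i(\mu_i^+-\mu_i^-),\qquad\nu_h:=\tfrac12\sum_i(\mu_i^++\mu_i^-).$$

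Then (b) holds with $\nu_h$ in place of $\beta_h$. The moment vector of $\nu_h$ is $\lambda e(h)$ with $\lambda\le2M^2$, so $\nu_h$ is admissible at $h$.

If $t\ge1$, add a measure which represents $\lambda(2Me(h^-)-e(h))$ in $\Gamma(h^-)$. It exists by Lemma 8(a). The sum is admissible at $h^-$ and has moment vector $2M\lambda e(h^-)$. After $t$ such steps we reach a feasible measure $\beta_h\ge\nu_h$ of mass at most $2M^2(2M)^t$. We have used at most $2M+T$ representing measures, each with at most $M^n$ atoms. Definable choice applies to these finite lists of atoms and weights. □

**Theorem 10** (Multistage Hoffman lemma). *Let Assumption 3 hold and $\theta\in\Theta^*$. On a probability space with filtration $(\mathcal G_t)_{t=0}^n$, let $\eta$ be a random path in $S^*$ with parameter $\theta$ such that $\eta^t$ is $\mathcal G_t$-measurable. Let $Y_t\in V(\eta^t)$ be integrable and $\mathcal G_t$-measurable, with $Y_n=gZ(\eta)$ for a random variable $g\ge0$. Put*

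$$Q:=\mathbb E[g\,\delta_\eta],\qquad D_t:=Y_t-\mathbb E[Y_{t+1}\mid\mathcal G_t],\qquad\Delta:=\sum_{t=0}^T\mathbb E\|D_t\|_{\eta^t}.$$

*If $\Delta<\infty$, then*

$$\nu:=Q+\sum_{t=0}^T\mathbb E\big[\sigma_{\eta^t}(D_t)+\|D_t\|_{\eta^t}\,\beta_{\eta^t}\big] \tag{11}$$

*is a feasible measure with $\nu\ge Q$ and $\|\nu-Q\|_{TV}\le(2M)^{T+2}\Delta$.*

*Proof.* Both $Y_t$ and $Y_{t+1}$ lie in the $\mathcal G_t$-measurable subspace $W(\eta^t)$, and hence so does $D_t$. By Lemma 9, each integrand in (11) is a nonnegative measure of mass at most $(2M)^{t+2}\|D_t\|_{\eta^t}$. This gives $\nu\ge Q$ and the estimate.

It remains to check constraint $s$. The measures $\beta_{\eta^t}$ satisfy it, and so do the measures $\sigma_{\eta^t}(D_t)$ with $t<s$. For $t\ge s$, the measure $\sigma_{\eta^t}(D_t)$ is carried by paths through $\eta^s$ and has moment vector $D_t$. Therefore, by the tower property,

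$$\int\mathbf 1_A(\omega^s)\Psi_s\,d\nu=\mathbb E\Big[\mathbf 1_A(\eta^s)\Big[Y_n+\sum_{t=s}^TD_t\Big]_s\Big]=\mathbb E\big[\mathbf 1_A(\eta^s)[Y_s]_s\big].$$

The last term vanishes because $Y_s\in V(\eta^s)$. □

To compare this with the one-stage lemma, consider the system $\mathbb E\Psi_0=0$ and a probability measure $Q$ on its effective support. With $Y_0=e(\theta)$ and $Y_1=Y_2=Z$, we get $\Delta=\|(0,\mathbb E_Q\Psi_0)\|_\theta$. This is the usual residual in the norm (7). Restoring feasibility by mixing goes back to Robinson [23] and underlies [16, Theorem 2]. Chen and Roth [7] use history-dependent mixing to prove duality under conditional moment constraints. In these works suitable reference points or measures are assumed to exist. Here they are constructed, with bounds that depend only on $M$ and $T$.

### 3.3 Scenario trees of optimal size

We now identify the finitely many functions that a discretization has to respect. For a path $\omega$ put $w(\omega):=e(\omega)_\bullet\in(0,M^n]$. Then

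$$e(\omega)=w(\omega)Z(\omega),\qquad\|Z(\omega)\|_\omega=1/w(\omega).$$

For $t\le T$, let $A_t(\omega)$ be the $M\times M$ matrix which satisfies

$$A_t(\omega)J_{\omega^{t+1}}y=J_{\omega^t}y\qquad\text{for }y\in V(\omega^{t+1})$$

and vanishes on the orthogonal complement of $J_{\omega^{t+1}}V(\omega^{t+1})$. Its operator norm is at most $M^{3/2}$, by Lemma 8(a) and (10). Thus

$$\Phi(\omega):=\big(\xi,\ w(\omega),\ A_0(\omega),\dots,A_T(\omega)\big)$$

is definable and bounded on all of $S$, uniformly in $\theta$. The *type* of $\omega$ is the list of dimensions of $V(\omega^t)$ and $W(\omega^t)$, $t=0,\dots,n$. There are finitely many types, and each corresponds to a definable set of paths.

**Proposition 11** (Transfer of feasible measures). *Let $\theta,\theta'\in\Theta^*$. Let $\rho:S(\theta)\to S(\theta')$ be a nonanticipative map which preserves types and satisfies $|\Phi\circ\rho-\Phi|\le\varepsilon$. For each feasible probability measure $P$ on $S(\theta)$ there is a feasible probability measure $P'$ on $S(\theta')$ with*

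$$\|P'-\rho_\#P\|_{TV}\le c_0\varepsilon,\qquad c_0:=4(2M)^{2T+4}.$$

*If the paths in the range of $\rho$ have only finitely many histories $h$ of depth at most $T$, then the $\xi$-marginal of $P'$ is carried by the $\xi$-parts of these paths and of the atoms of the corresponding $\beta_h$.*

*Proof.* We work under $P$, with $\mathcal G_t=\sigma(\omega^t)$ and $\eta=\rho(\omega)$. With $z_t$ from (4), put

$$Y_t:=J_{\eta^t}^{-1}J_{\omega^t}z_t.$$

Since types are preserved, $Y_t$ is well defined and lies in $V(\eta^t)$. It is integrable by (9), (10) and Lemma 8(b). Moreover $Y_n=e(\eta)/w(\omega)=gZ(\eta)$ with $g=w(\eta)/w(\omega)>0$. By (9), the measure $Q=\mathbb E[g\delta_\eta]$ satisfies

$$\|Q-\rho_\#P\|_{TV}\le\mathbb E|g-1|\le\varepsilon\,\mathbb E[1/w(\omega)]\le\varepsilon(2M)^n.$$

As $z_t=\mathbb E[z_{t+1}\mid\mathcal G_t]$, the definition of $A_t$ gives

$$J_{\eta^t}Y_t=\mathbb E[A_t(\omega)J_{\omega^{t+1}}z_{t+1}\mid\mathcal G_t],\qquad J_{\eta^t}\mathbb E[Y_{t+1}\mid\mathcal G_t]=\mathbb E[A_t(\eta)J_{\omega^{t+1}}z_{t+1}\mid\mathcal G_t].$$

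Subtracting, and using (9) and (10), we find $\mathbb E\|D_t\|_{\eta^t}\le\sqrt M\,\varepsilon(2M)^{t+1}$. Hence $\Delta\le\varepsilon(2M)^{T+2}$.

Theorem 10 now gives a nonzero feasible measure $\nu$ with $\|\nu-\rho_\#P\|_{TV}\le2\varepsilon(2M)^{2T+4}$. Let $P'$ be its normalization. The distance $\|P'-\nu\|_{TV}$ equals the deviation of the mass of $\nu$ from one, which is at most $\|\nu-\rho_\#P\|_{TV}$. This proves the estimate. The claim on the support follows from (11) and Lemma 9(b). □

To construct such maps, apply Theorem 2 to $S$, its partition into types, and $\Phi$. The coordinates are ordered as $\theta,\xi_1,\dots,\xi_T,u$. This is done once for the whole family. Write the points of $U_\alpha$ as $(a,b,b')$, corresponding to $(\theta,\xi,u)$.

By Theorem 2(a) and (b), the projections of the $S_\alpha$ partition $\Theta^*$ into finitely many definable sets $\Theta_j$, and each $\theta\in\Theta^*$ has a well-defined coordinate $a(\theta)\in[0,1)^p$. Let $\theta,\theta'$ lie in the same $\Theta_j$. Let $\tau:[0,1)\to[0,1)$ be a Borel map which fixes $0$ and maps $(0,1)$ into itself. Applying $\tau$ coordinatewise, define $\rho:S(\theta)\to S(\theta')$ by

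$$\rho\big(\varphi^\alpha(a(\theta),b,b')\big):=\varphi^\alpha\big(a(\theta'),\tau(b),b'\big). \tag{12}$$

This map is nonanticipative. Indeed, by Theorem 2(a) and (b), a history $\omega^t$ determines the corresponding projection of $S_\alpha$, the corresponding components of $\varphi^\alpha$, and the coordinates of $b$ up to stage $t$. These determine $\rho(\omega)^t$. In particular, $\rho$ induces a nonanticipative map $\bar\rho:\Xi^*_\theta\to\Xi^*_{\theta'}$. Furthermore, $\rho$ preserves types, and Theorem 2(c) gives

$$|\Phi\circ\rho-\Phi|\le L_0\Big(|a(\theta)-a(\theta')|+\sqrt k\sup_s|\tau(s)-s|\Big). \tag{13}$$

**Theorem 12** (Discrete approximation without a constraint qualification). *Let Assumption 3 hold. There is a constant $c$, depending only on the family, with the following property. For every $\theta\in\Theta^*$ and every integer $m\ge1$ there are a tree $G\subset\Xi_\theta^*$ with*

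$$\#G\le c\,m^{d(\theta)}$$

*and a nonanticipative map $\bar\rho:\Xi^*_\theta\to G$ such that:*

*(i) $|\bar\rho(\xi)-\xi|\le c/m$ for all $\xi\in\Xi^*_\theta$;*

*(ii) for every $P\in\mathcal C_\theta$ there is $P'\in\mathcal C_\theta(G)$ with $\|P'-\bar\rho_\#P\|_{TV}\le c/m$;*

*(iii) $\mathbb H(\mathcal C_\theta(G),\mathcal C_\theta;\mathsf{dl}_K)\le c/m$.*

*Proof.* Divide $(0,1)$ into $m$ intervals of equal length, and let $\tau$ send each to its midpoint. Use (12) with $\theta'=\theta$. Then (13) holds with right-hand side at most $\varepsilon=L_0\sqrt k/m$. This gives (i), since $\xi$ is a component of $\Phi$.

Suppose that $S_\alpha$ meets $S(\theta)$, and let $d_\alpha$ be the number of factors $(0,1)$ among the $b$-coordinates of $U_\alpha$. With $a=a(\theta)$ fixed, the map $b\mapsto\xi$ is a definable injection of a $d_\alpha$-dimensional cube into $\Xi_\theta^*$. Hence $d_\alpha\le d(\theta)$. If $N_0$ is the number of sets $S_\alpha$, the range of $\bar\rho$ therefore has at most $N_0m^{d(\theta)}$ elements.

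Let $G$ consist of this range and the $\xi$-parts of the atoms of $\beta_h$, where $h$ runs through the histories of depth at most $T$ in the range of $\rho$. By Lemma 9(a),

$$\#G\le\big(1+n(2M+T)M^n\big)N_0\,m^{d(\theta)}.$$

For (ii), lift $P$ to a feasible probability measure on $S(\theta)$, apply Proposition 11, and take $\xi$-marginals. Finally, $\mathcal C_\theta(G)\subset\mathcal C_\theta$ and $\mathsf{dl}_K(P,P')\le\varepsilon+\sqrt k\,c_0\varepsilon$, which proves (iii). □

If $d(\theta)=0$, then $\bar\rho$ is the identity and the discretization is exact. If $d=d(\theta)\ge1$ and $N\ge c$, the choice $m=\lfloor(N/c)^{1/d}\rfloor$ gives at most $N$ scenarios and error $O(N^{-1/d})$, uniformly in $\theta$. No system admits a better order.

**Proposition 13** (Lower bound). *Let Assumption 3 hold, $\theta\in\Theta^*$ and $d=d(\theta)\ge1$. There is $c_\theta>0$ such that every nonempty set $G\subset[0,1]^k$ with at most $N$ points satisfies*

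$$\sup_{P\in\mathcal C_\theta}\ \inf_{P'\in\mathscr P(G)}\mathsf{dl}_K(P,P')\ \ge\ \sup_{P\in\mathcal C_\theta}\mathbb E_P[\operatorname{dist}(\xi,G)]\ \ge\ c_\theta N^{-1/d}.$$

*Proof.* The first inequality is immediate. Let $\pi$ be a coordinate projection to $\mathbb R^d$ such that $\pi\Xi_\theta^*$ has nonempty interior. The set $\Xi^*_\theta$ is the union of the sets

$$H_j=\{\xi:\ P(\{\xi\})\ge1/j\text{ for some }P\in\mathcal C_\theta\},\qquad j\ge1.$$

Hence some $\pi H_j$ has outer Lebesgue measure $v>0$. Put $r=\frac13(v/N)^{1/d}$. The cubes of side $2r$ centred at the points of $\pi G$ have total volume less than $v$. Some $\xi\in H_j$ therefore has $\operatorname{dist}(\xi,G)\ge r$, and a corresponding $P$ gives expected distance at least $r/j$. □

## 4 The multistage distributionally robust optimization problem

Closeness under the Kantorovich metric alone does not control multistage values, because it ignores information. The additional ingredient in Theorem 12 is that a single nonanticipative map works for all distributions.

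Let $X$ be a nonempty Borel set of decision sequences $x=(x_0,\dots,x_T)$ in a Euclidean space. It may couple the stages and contain integrality constraints, but it does not depend on $\xi$. A *policy* on a set of paths is a map $\mathbf x$ into $X$ such that $\mathbf x_t$ is a Borel function of $\xi^t$. For a Borel cost $f:X\times[0,1]^k\to\mathbb R$, consider

$$\textbf{(MDRO)}\qquad\vartheta(\theta):=\inf_{\mathbf x\text{ on }\Xi^*_\theta}\ \sup_{P\in\mathcal C_\theta}\mathbb E_P[f(\mathbf x(\xi),\xi)]$$

and its discretization

$$\textbf{(DMDRO)}\qquad\vartheta_G(\theta):=\inf_{\mathbf x\text{ on }G}\ \sup_{P\in\mathcal C_\theta(G)}\mathbb E_P[f(\mathbf x(\xi),\xi)].$$

Nothing is lost by defining policies on $\Xi_\theta^*$ only. Such a policy extends to the cube: once the observed history ceases to be a history of $\Xi_\theta^*$, follow a definably chosen continuation of the last history that was. We assume that

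$$|f(x,\xi)|\le B,\qquad|f(x,\xi)-f(x,\xi')|\le L|\xi-\xi'|\qquad\text{for all }x,\xi,\xi'. \tag{14}$$

**Theorem 14.** *Let Assumption 3 hold, and let $c$, $m$, $G$ and $\bar\rho$ be as in Theorem 12. For every $X$ and every $f$ satisfying (14),*

$$0\le\vartheta(\theta)-\vartheta_G(\theta)\le\frac{c\,(L+B)}m.$$

*If $\mathbf x$ is $\delta$-optimal for (DMDRO), then $\mathbf x\circ\bar\rho$ is $\big(\delta+c(L+B)/m\big)$-optimal for (MDRO).*

*Proof.* Policies on $\Xi_\theta^*$ restrict to $G$, and $\mathcal C_\theta(G)\subset\mathcal C_\theta$. Hence $\vartheta_G\le\vartheta$.

If $\mathbf x$ is a policy on $G$, then $\mathbf x\circ\bar\rho$ is a policy on $\Xi_\theta^*$, since $\bar\rho$ is nonanticipative. Given $P\in\mathcal C_\theta$, take $P'\in\mathcal C_\theta(G)$ from Theorem 12(ii). Then

$$\mathbb E_P[f(\mathbf x(\bar\rho(\xi)),\xi)]\le\mathbb E_{\bar\rho_\#P}[f(\mathbf x(\xi),\xi)]+\frac{cL}m\le\mathbb E_{P'}[f(\mathbf x(\xi),\xi)]+\frac{c(L+B)}m. \tag{15}$$

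Taking the supremum over $P$ proves both remaining claims. □

The tree depends on neither $X$ nor $f$. Among such trees the order $N^{-1/d}$ is optimal, by Proposition 13 with $f=\operatorname{dist}(\cdot,G)$. The next example shows that no polynomial rate holds for general smooth data.

**Example 15** (A smooth system with logarithmic error). Let $T=k=2$. For $j\ge1$ put

$$\Lambda_j:=\{2^{-j}+i4^{-j}:\ 0\le i<2^j\},\qquad\varepsilon_j:=4^{-j-1}.$$

Each point of $\Lambda_j$ is at distance at least $\varepsilon_j$ from all other points of $\{0\}\cup\bigcup_i\Lambda_i$. Let $\mathcal A_j$ be the family of subsets of $\Lambda_j$ with $2^{j-1}$ elements, so that $\#\mathcal A_j\ge2^{2^{j-1}}$. Give the sets $A\in\mathcal A_j$ distinct labels $\lambda_A\in[2^{-j},2^{-j+1})$. The set

$$\Sigma:=\{(0,0)\}\cup\{(\lambda_A,y):\ y\in A\in\mathcal A_j,\ j\ge1\}$$

is compact, and hence is the zero set of a nonnegative $C^\infty$ function $\psi$. The moment condition $\mathbb E_P\psi=0$ on $[0,1]^2$ defines $\mathcal C=\mathscr P(\Sigma)$.

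Let $G$ be a tree with at most $N$ scenarios, where $N\ge2$, and with $\mathcal C(G)\ne\emptyset$. We may assume $G\subset\Sigma$. Choose the least $j$ with $2^{2^{j-1}}>N$. Then $2^j\le4\log_2N$, and the label of some $A\in\mathcal A_j$ is not a first-stage node of $G$. After observing $\xi_1$, the decision maker chooses a probability vector $(x_y)_{y\in A}$ and pays

$$f(x,\xi)=\sum_{y\in A}x_y\,(\varepsilon_j-|\xi_2-y|)_+.$$

This cost is linear in $x$ and satisfies (14) with $L=B=1$. At each first-stage node of $G$, some $y\in A$ is not a possible value of $\xi_2$. Putting all weight on it gives $\vartheta_G=0$. At $\xi_1=\lambda_A$, every decision has worst-case cost at least $\varepsilon_j/\#A=\frac12 8^{-j}$. Hence

$$\vartheta-\vartheta_G\ge\frac1{128\,(\log_2N)^3}.$$

## 5 On parametric moment systems under the nested distance

For one-stage systems, [16, Corollary 6] derives Lipschitz dependence on parameters from the Slater condition. For semialgebraic set-valued maps between finite-dimensional spaces, generic results without a constraint qualification are known, see Daniilidis and Pang [8]. The sets $\mathcal C_\theta$ are infinite-dimensional and their members have arbitrary Borel kernels. Nevertheless, finitely many definable functions control their variation.

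**Theorem 16** (Stability under the nested distance). *Under Assumption 3, there is a bounded definable map $\kappa:\Theta^*\to\mathbb R^{p+1}$ such that, for all $\theta,\theta'\in\Theta^*$,*

$$\mathbb H(\mathcal C_\theta,\mathcal C_{\theta'};\mathsf{dl}_1)\le|\kappa(\theta)-\kappa(\theta')|.$$

*Moreover, for every $X$ and every $f$ satisfying (14),*

$$|\vartheta(\theta)-\vartheta(\theta')|\le(L+B)\,|\kappa(\theta)-\kappa(\theta')|.$$

*Proof.* Suppose first that $\theta$ and $\theta'$ lie in the same $\Theta_j$. Put $\varepsilon=L_0|a(\theta)-a(\theta')|$ and use (12) with $\tau$ the identity. Exchanging $\theta$ and $\theta'$ gives the inverse map. Thus $\bar\rho$ is a bijection which is nonanticipative in both directions. The processes $\xi$ and $\bar\rho(\xi)$ generate the same filtration, so their joint law is bicausal. By (13), $\mathsf{dl}_1(P,\bar\rho_\#P)\le\varepsilon$ for every $P\in\mathcal C_\theta$.

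Proposition 11 gives $P'\in\mathcal C_{\theta'}$ with $\|P'-\bar\rho_\#P\|_{TV}\le c_0\varepsilon$. By Lemma 1,

$$\mathsf{dl}_1(P,P')\le(1+\sqrt k\,Tc_0)\,\varepsilon.$$

Composing policies on $\Xi^*_{\theta'}$ with $\bar\rho$, as in (15), gives $\vartheta(\theta)\le\vartheta(\theta')+(L+Bc_0)\varepsilon$. Both estimates also hold with $\theta$ and $\theta'$ exchanged.

For parameters in different sets $\Theta_j$ we use the trivial bounds $\sqrt k$ and $2B$. The theorem follows with $\kappa(\theta):=c\cdot(a(\theta),j)$ for $\theta\in\Theta_j$ and a sufficiently large constant $c$. □

**Corollary 17.** *Let Assumption 3 hold.*

*(i) There is a closed definable set $\Theta_0\subset\mathbb R^p$ of dimension less than $p$ such that $\theta\mapsto\mathcal C_\theta$ is locally Lipschitz on $\Theta^*\setminus\Theta_0$ with respect to $\mathbb H(\cdot,\cdot;\mathsf{dl}_1)$.*

*(ii) There is a constant $c$ such that, for any number of points $\theta_0,\dots,\theta_s\in\Theta^*$ lying in this order on any line,*

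$$\sum_{i=1}^s\mathbb H(\mathcal C_{\theta_{i-1}},\mathcal C_{\theta_i};\mathsf{dl}_1)\le c.$$

*Proof.* Extend $\kappa$ by zero to $\mathbb R^p$. It is $C^1$ outside a closed definable set of dimension less than $p$, which gives (i). The restrictions of its components to lines form a bounded definable family. They are piecewise monotone with a common bound on the number of pieces, so their total variations are uniformly bounded. This gives (ii). □

Taking the residual itself as the parameter leads to an error bound for arbitrary distributions, including those that leave the effective support.

**Corollary 18** (Hölder error bound). *In (2), let $\Xi$ be compact and semialgebraic, let the $\Psi_t$ be continuous and semialgebraic, and let the $\mathcal K_t$ be closed convex semialgebraic sets which do not depend on the history. If $\mathcal C\ne\emptyset$, then there are $c,\gamma>0$ such that, for all $Q\in\mathscr P(\Xi)$,*

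$$\mathsf{dl}_K(Q,\mathcal C)\le c\operatorname{res}(Q)^\gamma,\qquad\text{where}\quad\operatorname{res}(Q):=\sum_{t=0}^T\mathbb E_Q\operatorname{dist}\big(\mathbb E_Q[\Psi_t\mid\xi^t],\mathcal K_t\big).$$

*Proof.* Introduce auxiliary variables $u_t$ with $|u_t|\le\max_\Xi\operatorname{dist}(\Psi_t,\mathcal K_t)$. For $r\in[0,1]$ impose

$$\mathbb E[\Psi_t-u_t\mid\xi^t]\in\mathcal K_t\quad(t=0,\dots,T),\qquad\mathbb E\sum_t|u_t|\le r.$$

This is a semialgebraic family satisfying Assumption 3. Its ambiguity sets are $\mathcal C_r=\{Q:\operatorname{res}(Q)\le r\}$. One inclusion follows from Jensen's inequality. For the other, let $u_t$ be the difference between $\mathbb E_Q[\Psi_t\mid\xi^t]$ and its projection on $\mathcal K_t$.

The map $\kappa$ of Theorem 16 is bounded and semialgebraic. It therefore has a limit at $0+$, and $|\kappa(r)-\kappa(0+)|\le c_1r^\gamma$ for some $c_1,\gamma>0$ and all small $r>0$; see Bochnak et al. [4, Sections 2.5–2.6].

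Let $r=\operatorname{res}(Q)>0$ be small, and let $r\ge r_i\downarrow0$. Theorem 16 gives $Q_i\in\mathcal C_{r_i}$ with $\mathsf{dl}_K(Q,Q_i)\le3c_1r^\gamma$. By compactness, a subsequence converges weakly to some $P$ with $\mathsf{dl}_K(Q,P)\le3c_1r^\gamma$.

To see that $P\in\mathcal C$, let $\{y:\langle\lambda,y\rangle\le b\}$ with $|\lambda|=1$ be a half-space containing $\mathcal K_t$. For continuous $\chi$ with values in $[0,1]$,

$$\mathbb E_{Q_i}\big[\chi(\xi^t)(\langle\lambda,\Psi_t\rangle-b)\big]\le r_i.$$

In the limit we obtain $\langle\lambda,\mathbb E_P[\Psi_t\mid\xi^t]\rangle\le b$ almost surely. As $\mathcal K_t$ is a countable intersection of such half-spaces, $P\in\mathcal C$.

If $\operatorname{res}(Q)=0$, then $Q\in\mathcal C$. Residuals bounded away from zero are covered by enlarging $c$, since $\mathsf{dl}_K\le\sqrt k$. □

**Remark 19.** Corollary 18 fails under the nested distance. After rescaling the cube to $[-1,1]^2$, consider the condition $\mathbb E[\xi_1\xi_2\mid\xi_1]=0$. The law $Q$ with mass $\frac12$ at each of $(r,1)$ and $(-r,-1)$ has residual $r$. Under any feasible $P$, the conditional mean of $\xi_2$ vanishes unless $\xi_1=0$, so it takes at most one nonzero value. One of the two conditional means $\pm1$ of $Q$ is therefore at distance at least one from all conditional means of $P$. Hence $\mathsf{dl}_1(Q,P)\ge\frac12$ for every $r\in(0,1]$. In particular, the map $\kappa$ in Theorem 16 cannot always be chosen continuous.

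## 6 Summary and open questions

For definable conditional moment systems with bounded support and bounded moment functions, the best error of an exactly feasible tree with $N$ scenarios is of order $N^{-1/d}$ whenever the effective support has dimension $d\ge1$. Equality constraints, discontinuities and vanishing Slater margins do not affect this order, and the upper bound is uniform over definable families. The same construction yields near-optimal policies for bounded Lipschitz costs and quantifies the dependence on parameters under the nested distance.

The results have three limitations. First, the trees are tailored to the moment system, and nothing is claimed for prescribed grids or independent samples. Second, the constants in Theorem 10 and Proposition 11 are explicit, but we have not estimated those from Theorem 2 or the cost of computing the parametrization. Explicit parametrizations for the systems of Example 4 would be needed for a practical method. Third, the decision set does not depend on the uncertainty. The treatment of hard random recourse constraints remains open.
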